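# Exact Parameter Counts for Principal Component Analysis based on Step-wise Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The first principal component minimizes an expected reconstruction error, which makes penalized M-estimation available for sparse PCA. Later components are usually reached by deflation, which fits all the earlier ones on the way. We ask whether a better choice of loss could avoid this, and we determine exactly how many parameters must be fitted. We allow any finite sequence of risk minimizations, each loss depending arbitrarily on the earlier minimizers. We assume only continuous risks with unique, continuously varying minimizers. In dimension $p$, recovering the $k$-th component takes exactly $k(p-k+1)-1$ parameters in total. Recovering its variance, a single number, takes exactly $k(p-k+1)$. Both lower bounds hold near every covariance matrix whose $k$-th eigenvalue is simple. We also find the exact count for every collection of components and every linear combination of eigenvalues. The proofs rest on a general constraint on multi-stage M-estimators: along some level set of the procedure, the gradient of an analytic target is rational and has only real poles.

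**Keywords:** Principal component analysis; Deflation; M-estimation; Elicitation complexity

## 1 Introduction

Principal component analysis (PCA) and its sparse variants are standard tools in genomics, finance and image analysis, where individual principal components (PCs) are reported and interpreted.

Many sparse PCA methods add a penalty to a loss whose population minimizer is the target. Zou et al. (2006) started from the reconstruction error of Pearson (1901). Elsener and van de Geer (2019) analyzed a rank-one approximation of the covariance matrix. Shi, Yang and Xue (2023) listed the properties that make such a loss suitable for an oracle inequality, and verified them for the first PC. For later PCs they used the deflation of Mackey (2009). Deflation complicates the analysis and can destroy sparsity (Kumar et al., 2026). One can instead fit nested subspaces jointly (Pennec, 2018; Szwagier and Pennec, 2025). For $k\ll p$, both routes fit about $kp$ numbers to obtain one vector in $\mathbb R^p$.

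A separate literature asks which functionals minimize an expected loss. Osband (1985) showed that their level sets are convex. For smooth losses, symmetry of the Hessian gives a further restriction (Fissler and Ziegel, 2016). The least number of parameters needed in a single minimization is called the elicitation complexity (Lambert et al., 2008). Frongillo and Kash (2021) gave tight bounds on it for minimal risks, which are concave functionals. Frongillo (2022) observed that the leading eigenvector of a density matrix is elicitable and that its eigenvalues are not. Recently, Jia (2026) proved that the $n$-th central moment needs exactly $n$ parameters when the loss and its minimizer are $C^1$.

These results do not tell us what a later PC costs. An interior eigenvalue is neither convex nor concave. The level sets of an interior eigenvector are locally affine of codimension $p-1$, so they suggest that no extra parameter is needed. Moreover, a bound for one minimization need not apply to a step-wise procedure such as deflation. For example, two scalar steps give every central moment.

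In this paper we determine the cost exactly, for any number of steps.

- On the methodological side, we give a single loss of the smallest possible size for any collection of PCs and any linear combination of eigenvalues. These losses adapt known constructions.
- On the theoretical side, we prove the matching lower bounds, which to our knowledge are new. They need no differentiability, convexity or curvature of the risks. They show that the second PC costs exactly as much as the first two together. They also show that no interior PC has a landscape of the kind sought by Shi et al. (2023), even locally and even under sparsity.

Section 2 formulates the question and Section 3 constructs the losses. Section 4 states the lower bounds, and Section 5 gives examples. The theorems are proved in Section 6 and the supporting results in the Appendix.

**Notations.** A covariance matrix $\Sigma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p>0$ and orthonormal eigenvectors $\beta_1,\dots,\beta_p$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\Pi_L$ for the orthogonal projection onto $L$. The constant $C$ may change from line to line. A vector-valued function of $t$ is *rational with real poles* if, near $t=0$, it agrees with a rational function that has no pole in $\mathbb C\setminus\mathbb R$.

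## 2 Preliminaries

### 2.1 Revisiting Shi et al. (2023)

Section 2.2 of that paper asks for a sample mean $n^{-1}\sum_i\psi(x_i,\beta)$ whose expectation is (a) defined on a convex set, (b) minimized at the target, and (c) differentiable and strongly convex near the target. The loss
$$\psi(x,\beta)=|x-\beta\beta^\top x|^2 \tag{1}$$
has these properties for $\beta_1$, while the later eigenvectors are saddle points of its risk. To reach $\beta_k$, the authors minimize (1) $k$ times, projecting out the earlier solutions each time. This fits $kp$ parameters.

Is there a loss with these properties for $\beta_k$ itself? If not, how much of the work of deflation can be saved?

### 2.2 Characterization of a step-wise scheme

A *scheme* has stages $j=1,\dots,T$. Given the earlier outputs $\vartheta=(\theta_1,\dots,\theta_{j-1})$, stage $j$ returns
$$\theta_j(P)=\operatorname*{arg\,min}_{\theta\in\Theta_j(\vartheta)}\mathbb E_P\,\psi_j(x,\theta;\vartheta).$$
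Here $\Theta_j(\vartheta)$ is any subset of a topological manifold of dimension $m_j$, such as $\mathbb R^{m_j}$. The dependence on $\vartheta$ is arbitrary. The *size* of the scheme is $m=\sum_jm_j$.

**Assumption 1.** *For each $j$ and $\vartheta$, the following hold on the distributions in the model whose earlier outputs equal $\vartheta$.*

**1.A: (Continuity)** *The risk is finite and continuous in $\theta$.*

**1.B: (Identification)** *The minimizer exists and is unique.*

**1.C: (Stability)** *On mixtures of finitely many fixed distributions, the minimizer is continuous in the weights.*

All schemes are required to satisfy Assumption 1. For compact feasible sets, such as those of Shi et al. (2023), 1.C follows from 1.A and 1.B.

A scheme *recovers* a target if the target is some function of the output $(\theta_1(P),\dots,\theta_T(P))$. This is Fisher consistency, the requirement behind condition (b).

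Our targets are indexed by a nonzero $c\in\mathbb R^p$:
$$V_c(\Sigma)=\sum_ac_a\beta_a\beta_a^\top,\qquad \Lambda_c(\Sigma)=\sum_ac_a\lambda_a .$$
The $k$-th coordinate vector gives $\pm\beta_k$ and $\lambda_k$. Distinct nonzero entries on an index set, with zeros elsewhere, give any collection of PCs.

Let $J_c=\{j<p:c_j\ne c_{j+1}\}$, and let $\mathcal U_c$ be the set of $\Sigma$ with $\lambda_j>\lambda_{j+1}$ for all $j\in J_c$. By standard perturbation theory, both targets are real analytic on $\mathcal U_c$, and $\nabla\Lambda_c=V_c$.

A *block* is a maximal interval of indices on which $c$ is constant. Put
$$d(c)=\#\{(a,b):a<b,\ a\text{ and }b\text{ lie in different blocks}\}.$$
For an open set $\mathcal U$, let $\mathcal P(\mathcal U)$ be the class of finite mixtures of centered Gaussians whose overall covariance lies in $\mathcal U$. These distributions are sub-Gaussian.

## 3 Methodology

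### 3.1 Recovery of components

Let $\Pi=(\Pi_j)_{j\in J_c}$ range over orthogonal projections with nested ranges and $\operatorname{rank}\Pi_j=j$. These form a flag manifold of dimension $d(c)$. Following the accumulated unexplained variance of Pennec (2018), set
$$\psi(x,\Pi)=\sum_{j\in J_c}|x-\Pi_jx|^2,\qquad V(\Pi)=c_pI+\sum_{j\in J_c}(c_j-c_{j+1})\Pi_j. \tag{2}$$
At the principal flag $\Pi_j^\star=\sum_{a\le j}\beta_a\beta_a^\top$ we have $V(\Pi^\star)=V_c(\Sigma)$.

### 3.2 Recovery of variances

Rescale $c$ so that $|c_j-c_{j+1}|\le1$ for all $j$. In the spirit of Fissler and Ziegel (2016) and Frongillo and Kash (2021), add one parameter $w\in(-1,1)$:
$$\psi(x,\Pi,w)=\psi(x,\Pi)-w\,x^\top V(\Pi)x-\sqrt{1-w^2}. \tag{3}$$

**Proposition 1.** *Let $x$ be centered with covariance $\Sigma\in\mathcal U_c$. The risk of (2) has the unique minimizer $\Pi^\star$. The risk of (3) has the unique minimizer $(\Pi^\star,w^\star)$, where $w^\star/\sqrt{1-w^{\star2}}=\Lambda_c(\Sigma)$. In smooth local coordinates, both risks are strongly convex near their minimizers.*

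## 4 Theoretical Analysis

We first describe the idea informally. For a smooth M-estimator, the derivative of the minimizer involves the inverse Hessian of the risk. Along a line of distributions with a common minimizer, that Hessian is $H_0+tH_1$, with $H_0\succ0$ and $H_1$ symmetric. It can be singular only at real $t$.

Now take $\Sigma=\operatorname{diag}(3,2,1)$ and add $t$ to the entries $(1,3)$ and $(3,1)$. The second PC does not move. Its derivative with respect to $\Sigma$, however, involves the inverse of $\left(\begin{smallmatrix}1&t\\t&-1\end{smallmatrix}\right)$, which has poles at $\pm\mathrm i$. So the fitted parameter must move along this line although the target does not.

The main work is to establish this principle for several stages and without a Hessian.

### 4.1 A constraint on all step-wise schemes

The first lemma finds a well-behaved level set of a single stage.

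**Lemma 1.** *Let $B$ be a relatively open ball in an affine subspace of $\mathbb R^N$ with direction space $X$. Let $R_u(\theta)$ be affine in $u\in B$ and continuous in $\theta$, which ranges over a subset of an $m$-dimensional manifold. Suppose it has a unique minimizer $\theta(u)$, continuous in $u$. Fix a countable closed cover of $\mathbb R^N\times\mathbb R^{N\times N}$.*

*Then there are a ball $B'\subset B$ with center $u_1$ and radius $r$, a convex $C^1$ function $G\ge0$ on $B$ with $G(u_1)=0$, and subspaces $L(u)\subset X$, $u\in B'$, of a common codimension at most $m$ in $X$, such that, with $L=L(u_1)$:*

1. *each disc $\{u+z:z\in L(u),|z|<r\}$ lies in $B$, and $\theta$ and $\nabla G$ are constant on it;*
2. *$\operatorname{dist}(u,u_1+L)^2+|\Pi_{L(u)}-\Pi_L|^2\le CG(u)$ on $B'$;*
3. *all pairs $(u,\Pi_{L(u)})$ lie in one member of the cover.*

The second lemma lets us follow a direction of constancy from one point to its neighbors. Let $\phi$ be real analytic near a compact box $K\subset\mathbb R^N$. Call $e$ *flat for $\phi$ at $(u,\Pi)$* if $\Pi e=e$, the segment $u+[-1,1]e$ lies in $K$, and $\phi$ is constant on it.

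**Lemma 2.** *For finitely many such functions, there is a countable compact cover of $\mathbb R^N\times\mathbb R^{N\times N}$ with the following property. Suppose $e$ is flat for one of them at a point $b$ of some member. Then at every sufficiently close $b'$ in that member, some $e'$ with $|e'-e|\le C|b'-b|$ is flat for the same function. The constant may depend on $b$ and $e$.*

The third lemma replaces the symmetry of the Hessian.

**Lemma 3.** *Let $X=L\oplus Y$ be an orthogonal decomposition. Let $G\ge0$ be convex and $C^1$ on an open ball about $0$, and vanish on $L$. Let $e\in L$ lie in that ball. Let $g:[-1,1]\to X$ be real analytic, with $\Pi_Lg$ rational with real poles.*

*Suppose that for every small $y\in Y$ there are $b_y\in Y$, $z_y\in L$ and $\Delta_y\in\mathbb R$ such that $\nabla G$ is constant on $y+[-1,1](e+b_y)$ and*
$$|y|^2+|b_y|^2\le CG(y), \tag{4}$$
$$\sup_{|t|\le1}\big|\langle g(t),\,y+t(b_y+z_y)\rangle-\Delta_y\big|\le CG(y). \tag{5}$$
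*Then $g$ is rational with real poles.*

**Theorem 1 (Real Poles).** *Let $P_u$ be mixtures of finitely many fixed distributions, with weights affine in $u$, where $u$ ranges over an open ball of $\mathbb R^N$. Let $\phi_1,\dots,\phi_q$ be real analytic on this ball. For every scheme of size $m$ on this family, there are a point $u$ and a subspace $L$ of codimension at most $m$ such that:*

1. *the output is constant on $u+L$ near $u$;*
2. *if $\phi_i$ is constant on $u+L$ near $u$, then $t\mapsto\nabla\phi_i(u+te)$ is rational with real poles for every $e\in L$.*

### 4.2 Exact counts for principal components

**Theorem 2 (Exact Counts).** *On $\mathcal P(\mathcal U_c)$, the smallest size of a scheme that recovers $V_c$ is $d(c)$. The smallest size of a scheme that recovers $\Lambda_c$ is $d(c)+1$. One stage suffices in both cases.*

*If at most one pair of blocks shares a value of $c$, the same holds on $\mathcal P(\mathcal U)$ for every nonempty open $\mathcal U\subset\mathcal U_c$.*

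The $k$-th coordinate vector has blocks of sizes $k-1$, $1$ and $p-k$. This gives our answer.

**Corollary 1 (A Single Component).** *On any nonempty open set of covariance matrices with $\lambda_k$ simple, recovering $\pm\beta_k$ takes exactly $k(p-k+1)-1$ parameters. Recovering $\lambda_k$ takes exactly $k(p-k+1)$.*

Deflation with the loss (1) therefore exceeds the optimum by only $k(k-1)+1$ parameters, whatever $p$ is. Knowing that $\Sigma$ lies in a fixed small neighborhood saves nothing.

For the sparse setting, let $\mathcal P_{k,s}$ consist of the finite mixtures of centered Gaussians for which $\lambda_1>\dots>\lambda_{k+1}$ and each of $\beta_1,\dots,\beta_k$ has at most $s$ nonzero entries.

**Corollary 2 (Sparse Components).** *Let $2\le k<p$ and $3\le s\le p$.*

1. *No loss on a closed subset of $\mathbb R^p$ has, throughout $\mathcal P_{k,s}$, a finite continuous risk whose minimizers form a nonempty subset of $\{\pm\beta_k\}$. The same is true for $\{\pm\sqrt{\lambda_k}\beta_k\}$.*
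2. *Let $k\le s$. If a scheme with Euclidean feasible sets, of any dimensions, recovers $\pm\beta_k$ on $\mathcal P_{k,s}$, then at some distribution its output has at least $k(s-k+1)-1$ nonzero coordinates.*

*Both statements hold even when $\Sigma$ is restricted to a neighborhood of a diagonal matrix with distinct entries.*

Part 2 matters because $\ell_1$ oracle inequalities scale with the number of nonzero coordinates of the population minimizer.

## 5 Examples

### 5.1 Some counts

| Target | Smallest size |
|---|---|
| Span of the first $k$ PCs | $k(p-k)$ |
| The first $k$ PCs | $kp-k(k+1)/2$ |
| The $k$-th PC | $k(p-k+1)-1$ |
| $\lambda_k$ | $k(p-k+1)$ |
| $\lambda_k-\lambda_{k+1}$ | $(k+1)(p-k+1)-2$ |
| $\lambda_1+\lambda_3+\lambda_5+\cdots$ | $p(p-1)/2+1$ |

The first five rows also hold locally.

### 5.2 Role of the assumptions

*Some regularity is needed.* List all triples $(a_n,b_n,q_n)$ consisting of two indices and a rational number. Identify the Cantor set in $\mathbb R$ with $\{0,1\}^{\mathbb N}$, and put
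$$\psi(x,\theta)=\sum_n2^{-n}\theta_n\,\frac{x_{a_n}x_{b_n}-q_n}{1+|q_n|}.$$
The risk is continuous. Every minimizer has $\theta_n=1$ if $\Sigma_{a_nb_n}<q_n$, and $\theta_n=0$ if $\Sigma_{a_nb_n}>q_n$. So without 1.B and 1.C, one real parameter determines $\Sigma$.

*The sample-mean form is needed.* For independent $x,x'$, the loss $\beta^\top(xx^\top-\mu I)(x'x'^\top-\mu I)\beta$ has risk $|(\Sigma-\mu I)\beta|^2$. On the unit sphere this is minimized at $\pm\beta_k$ when $\lambda_k$ is the unique eigenvalue nearest to $\mu$. This is the folded spectrum method of Wang and Zunger (1994).

*The model must go beyond exact Gaussians.* For Gaussian $x$ and unit $\beta$, the loss $(|x|^2-\kappa)(\beta^\top x)^2$ has risk $2|(\Sigma-\mu I)\beta|^2-2\mu^2$, where $\mu=(\kappa-\operatorname{tr}\Sigma)/4$. A suitable $\kappa$ thus recovers $\beta_k$ locally with $p-1$ parameters. By Corollary 1, for $1<k<p$ no scheme of this size remains valid for Gaussian mixtures.

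## 6 Collection of technical proofs

### 6.1 Proof of Theorem 1

**I. Choice of the point.** Shrink the ball to a ball $B_0$ inside a compact box on which the $\phi_i$ are analytic. Take the cover from Lemma 2, and put $L_0=\mathbb R^N$.

Suppose the first $j-1$ outputs are constant on a ball $B_{j-1}$ with direction space $L_{j-1}$. There the $j$-th loss is fixed, so its risk is affine in $u$. Lemma 1 gives a ball $B_j'$ with center $u_j$, a function $G_j$, and subspaces $L_j(u)$ and $L_j$. Put $B_j=B_j'\cap(u_j+L_j)$. On $B_j$ the first $j$ outputs are constant and $G_j=0$.

Let $u$ be the center of $B_T$, and let $L=L_T$. The codimensions add up to at most $m$, which proves part 1. Translate $u$ to $0$. Since $G_j(0)=0$, Lemma 1(2) gives $L_j(0)=L_j$ for every $j$.

**II. Backward induction.** Let $\phi=\phi_i$ be constant on $L$ near $0$, and let $e\in L$. Rescaling $e$ does not affect the claim, so take it small. We show that $\Pi_{L_j}\nabla\phi(te)$ is rational with real poles for $j=T,\dots,0$. For $j=T$ it is zero.

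Assume the claim for $j$. Write $G=G_j$, and let $Y$ be the orthogonal complement of $L_j$ in $L_{j-1}$. For small $y\in Y$, Lemma 1(2) shows that $L_j(y)$ is the graph of a linear map $A_y:L_j\to Y$ with
$$|y|^2+|A_y|^2\le CG(y).$$
Set $b_y=A_ye$. Then (4) holds, and $\nabla G$ is constant on $y+[-1,1](e+b_y)$ by Lemma 1(1).

The vector $e$ is flat for $\phi$ at $(0,\Pi_{L_j})$. By Lemmas 1(3) and 2, there is $e'\in L_j(y)$ with $|e'-e|^2\le CG(y)$ such that $\phi$ is constant on $y+[-1,1]e'$. Put $z_y=\Pi_{L_j}(e'-e)$. Then
$$e'-e=z_y+b_y+A_yz_y,\qquad |A_yz_y|\le CG(y).$$
Taylor expansion at $te$ gives, uniformly in $|t|\le1$,
$$\phi(y)-\phi(0)=\phi(y+te')-\phi(te)=\langle\nabla\phi(te),\,y+t(b_y+z_y)\rangle+O(G(y)).$$
This is (5) for $g(t)=\Pi_{L_{j-1}}\nabla\phi(te)$. Lemma 3 gives the claim for $j-1$. ∎

### 6.2 Proof of Theorem 2

Proposition 1 gives the upper bounds.

For the lower bounds, take a small full-dimensional simplex of covariance matrices in the given open set. For $\Sigma$ in its interior, mix the centered Gaussians at the vertices using the barycentric coordinates of $\Sigma$. The mixture has covariance $\Sigma$, and its weights are affine in $\Sigma$.

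Apply Theorem 1 on a ball in this simplex, to $\Lambda_c$ and the entries of $V_c$. We obtain a matrix $\Sigma$ and a space $L$ of symmetric matrices with $\operatorname{codim}L\le m$.

**I. $V_c$ is constant on $\Sigma+L$ near $\Sigma$.** This is immediate if the scheme recovers $V_c$. Suppose it recovers $\Lambda_c$. For $E\in L$, the function $V_c(\Sigma+tE)=\nabla\Lambda_c(\Sigma+tE)$ is rational with real poles. The squares of its entries sum to $|c|^2$ for small $t$, hence identically. The rational function is therefore bounded on $\mathbb R$ and has no poles at all, so it is constant. By analyticity, $V_c$ is constant on the intersection of $\Sigma+L$ with the ball.

It follows that every $E\in L$ commutes with $V_c(\Sigma)$. Hence it commutes with $Q_\alpha=\sum_{a:c_a=\alpha}\beta_a\beta_a^\top$ for each value $\alpha$ of $c$.

**II. A quadratic inequality.** Fix $E\in L$ and two values $\alpha\ne\gamma$. On the space of matrices of the form $Q_\alpha ZQ_\gamma$, define
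$$S_t(W)=(\Sigma+tE)W-W(\Sigma+tE).$$
Differentiate the identity $\Sigma V_c(\Sigma)=V_c(\Sigma)\Sigma$ at $\Sigma+tE$ in a symmetric direction $Z$. This gives
$$S_t\big(Q_\alpha\,DV_c(\Sigma+tE)[Z]\,Q_\gamma\big)=(\alpha-\gamma)Q_\alpha ZQ_\gamma .$$
The right side ranges over the whole space. By Step I and Theorem 1, $S_t^{-1}$ is rational with real poles. Write $S_t=S_0(I+tM)$. Then $I+tM$ is invertible for every non-real $t$. So $M$ has real eigenvalues, and $\operatorname{tr}M^2\ge0$.

Put $E_{ab}=\beta_a^\top E\beta_b$. Let $\mathcal O$ be the space of symmetric $E$ with $E_{ab}=0$ whenever $a$ and $b$ lie in the same block. Its dimension is $d(c)$.

Suppose $E\in L\cap\mathcal O$. Then $E_{ab}\ne0$ only when $c_a=c_b$ and $a,b$ lie in different blocks. In the basis $\beta_a\beta_i^\top$, with $c_a=\alpha$ and $c_i=\gamma$,
$$M_{(a,i),(b,j)}=\frac{E_{ab}\delta_{ij}-\delta_{ab}E_{ij}}{\lambda_a-\lambda_i}.$$
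Since all $E_{aa}$ vanish,
$$0\le\operatorname{tr}M^2=q_{\alpha\gamma}+q_{\gamma\alpha},\qquad q_{\alpha\gamma}=\sum_{a,b:\,c_a=c_b=\alpha}\ \sum_{i:\,c_i=\gamma}\frac{E_{ab}^2}{(\lambda_a-\lambda_i)(\lambda_b-\lambda_i)}. \tag{6}$$

**III. $L\cap\mathcal O=\{0\}$.** This is clear if no two blocks share a value. Suppose exactly one pair shares a value $\alpha$, and let $\gamma$ be the value of a block between them. Then $q_{\gamma\alpha}=0$ and every nonzero term of $q_{\alpha\gamma}$ is negative. So (6) forces $E=0$. In these two cases the simplex may be placed anywhere.

For general $c$, we place the simplex in advance, by an argument modeled on Stieltjes' electrostatic equilibrium. Maximize
$$\sum_{a<i:\,c_a\ne c_i}\log(\lambda_a-\lambda_i)-\frac12\sum_a\lambda_a^2$$
over real vectors that are constant on blocks and strictly decreasing from block to block. Adjacent blocks have different values of $c$, so the objective tends to $-\infty$ at the boundary and at infinity. A maximizer therefore exists, and it satisfies
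$$\sum_{i:\,c_i\ne c_a}(\lambda_a-\lambda_i)^{-1}=\lambda_a\quad\text{for all }a.$$
Subtract these equations for $a,b$ in different blocks with $c_a=c_b$. We get
$$\kappa_{ab}:=\sum_{i:\,c_i\ne c_a}\frac1{(\lambda_a-\lambda_i)(\lambda_b-\lambda_i)}=-1.$$
Adding a constant makes all $\lambda_a$ positive and leaves $\kappa_{ab}$ unchanged. Place the simplex so close to $\operatorname{diag}(\lambda)$ that these $\kappa_{ab}$ stay negative. Summing (6) over pairs of values gives $\sum\kappa_{ab}E_{ab}^2\ge0$, so again $E=0$.

**IV. Counting.** Step III gives $m\ge\operatorname{codim}L\ge d(c)$. If $\Lambda_c$ is recovered, the nonzero matrix $V_c(\Sigma)=\nabla\Lambda_c(\Sigma)$ is orthogonal to both $L$ and $\mathcal O$. Then $L\oplus\mathcal O$ is a proper subspace, and $m\ge d(c)+1$. ∎

### 6.3 Proof of Corollary 2

Order the coordinates so that the given diagonal matrix has decreasing entries. Vary only one diagonal block, $\Sigma=\operatorname{diag}(D_+,A,D_-)$, and form mixtures with weights affine in $A$. The proof of Theorem 2 applies unchanged to the eigenvectors and eigenvalues of $A$.

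For part 1, let $A$ occupy coordinates $k-1,k,k+1$. The mixtures lie in $\mathcal P_{k,s}$, and $\beta_k$ is the second eigenvector of $A$. Fix its sign continuously. The sets of $A$ at which $\beta_k$, respectively $-\beta_k$, is a minimizer are closed and cover a ball. So one of them contains a smaller ball.

Restrict $A$ to a small such ball, and restrict the feasible set to the corresponding minimizers. This gives a scheme whose feasible set lies in a two-dimensional sphere. Corollary 1 in dimension 3 requires size 3, a contradiction. For $\sqrt{\lambda_k}\beta_k$, the same construction gives a scheme of size 3 that recovers $\lambda_2(A)$, which requires size 4.

For part 2, let $A$ occupy the first $s$ coordinates. In Step I of Section 6.1, before applying Lemma 1, choose a point of $B_{j-1}$ where $\theta_j$ has the largest support. By continuity the support is constant near that point. Shrink $B_{j-1}$ to such a neighborhood and restrict the feasible set to that support.

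The codimension of $L$ is now at most the number of nonzero output coordinates at the final point. By Section 6.2, it is at least $k(s-k+1)-1$. ∎

## 7 Conclusion

Among procedures built from expected losses, almost all the parameters that deflation fits are necessary when $k\ll p$. This remains true if only the variance of the $k$-th PC is wanted. Extra stages, nonsmooth losses and localization do not lower the count.

The counts concern exact recovery at the population level. They are not bounds on sample size or running time. We have not determined whether the local statement of Theorem 2 holds at every spectrum when several pairs of blocks share a value.

## A Proof of Propositions and Lemmas

### A.1 Proof of Proposition 1

We use the curvature inequality of Vu and Lei (2013), whose proof is short. In the eigenbasis of $\Sigma$, with $\mu=(\lambda_j+\lambda_{j+1})/2$,
$$\operatorname{tr}\Sigma(\Pi_j^\star-\Pi_j)=\sum_a|\lambda_a-\mu|\,|(\Pi_j^\star-\Pi_j)_{aa}|\ge\tfrac12(\lambda_j-\lambda_{j+1})|\Pi_j^\star-\Pi_j|^2 .$$
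The excess risk of (2) is the sum of the left sides over $J_c$.

Let $H(w)=-\sqrt{1-w^2}$, so that $H''\ge1$ and $H'(w^\star)=\Lambda_c$. The excess risk of (3) is
$$\sum_{j\in J_c}\{1+w(c_j-c_{j+1})\}\operatorname{tr}\Sigma(\Pi_j^\star-\Pi_j)+H(w)-H(w^\star)-H'(w^\star)(w-w^\star).$$
The weights in braces are positive. So both risks have the stated unique minimizers and grow quadratically near them. As they are smooth, their Hessians there are positive definite. ∎

### A.2 Proof of Lemma 1

**PART 1. Discs in the level sets.** Shrink $B$ so that $\theta(B)$ lies in one chart. The level sets of $\theta$ are convex, because $R_u$ is affine in $u$ and minimizers are unique. Hence
$$\mathcal L(u)=\{z\in X:\theta(u\pm\epsilon z)=\theta(u)\text{ for some }\epsilon>0\}$$
is a subspace, and the level set of $u$ contains a disc about $u$ in these directions.

Apply the Borsuk–Ulam theorem on a small sphere in any $(m+1)$-dimensional subspace of $X$. It gives $z\ne0$ with $\theta(u+z)=\theta(u-z)$. By convexity, $z\in\mathcal L(u)$. Thus $\mathcal L(u)$ has codimension at most $m$.

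Work in the concentric ball of half the radius. Consider a dimension $D$, a small rational $r>0$ and a member $\mathcal K$ of the cover. Let $F(D,r,\mathcal K)$ be the set of $u$ for which some $D$-dimensional $L\subset X$ has $(u,\Pi_L)\in\mathcal K$ and $\theta$ constant on the disc of radius $r$ about $u$ in $u+L$. These sets are relatively closed. Those with $D\ge\dim X-m$ cover the ball.

Let $D$ be the largest dimension for which one of these sets has nonempty interior $O$. By Baire's theorem, $D\ge\dim X-m$. Choose a corresponding $L(u)$ for each $u\in O$. This gives property 3. By Baire's theorem again, some $u_0\in O$ lies in none of the sets of larger dimension. Then $\dim\mathcal L(u_0)=D$.

**PART 2. A point of quadratic growth.** For $v\in B$, define the excess risk
$$G_v(u)=R_u(\theta(v))-\min_\theta R_u(\theta).$$
It is convex and nonnegative, and it vanishes exactly on the level set of $v$. The slope of the affine map $u'\mapsto R_{u'}(\theta(v))-R_{u'}(\theta(u))$ is a subgradient at $u$, and it is continuous in $u$. So $G_v$ is $C^1$, and its gradient is constant on level sets of $\theta$. Changing $v$ adds an affine function.

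The next step adapts the idea behind Straszewicz's theorem on exposed points. Let $Y$ be the orthogonal complement of $\mathcal L(u_0)$ in $X$. Choose $\delta$ so that the closed $\delta$-ball about $u_0$ lies in $O$, and let
$$Z=\{y\in Y:|y|=\delta,\ G_{u_0}(u_0+y)=0\}.$$
If $0$ were in the convex hull of $Z$, some element of $Z$ would belong to $\mathcal L(u_0)$, which is impossible. Since $Z$ is compact, some linear functional $\ell$ exceeds $\delta^2$ on $Z$.

By compactness, for large $M$ the function
$$MG_{u_0}(u_0+y)+\ell(y)-|y|^2$$
is positive on the sphere of radius $\delta$ in $Y$. It vanishes at $0$, so it has an interior minimizer $y_1$ in the ball. Put $u_1=u_0+y_1$ and $G=G_{u_1}$.

After translation, the function $MG(u_1+y)-|y|^2$ differs from the minimized function by an affine function. Both have zero gradient at $y=0$, so the difference is constant. Hence
$$G(u_1+y)\ge|y|^2/M\quad\text{for small }y\in Y.$$

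**PART 3. Nearby discs.** The function $G$ vanishes on the disc in $u_1+L$, where $L=L(u_1)$. So $L\cap Y=\{0\}$, and $X=L\oplus Y$ by dimension. For small $z\in L$ and $y\in Y$, convexity gives
$$G(u_1+z+y)\ge2G(u_1+y/2)-G(u_1-z)\ge|y|^2/(2M).$$
Reduce $r$ so that the ball of radius $2r$ about $u_1$ lies in $O$ and $\operatorname{dist}(u,u_1+L)^2\le2MG(u)$ holds on it. Let $B'$ be the ball of radius $r$. Property 1 now holds.

For $u\in B'$, the function $G$ is affine and nonnegative on the disc about $u$. It is therefore at most $2G(u)$ there. Hence $\operatorname{dist}(z,L)\le C\sqrt{G(u)}$ for all $z\in L(u)$ with $|z|<r$. Since $L(u)$ and $L$ have equal dimension, property 2 follows. ∎

### A.3 Proof of Lemma 2

Consider the sets given by first-order formulas in polynomials and analytic functions restricted to compact boxes. They form an o-minimal structure (van den Dries, 1986). For each of our functions, the set of flat triples $(u,\Pi,e)$ is such a set.

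We use the $C^1$ cell decomposition theorem (van den Dries, 1998, Chapter 7, Theorem 3.2). Given finitely many such subsets of $\mathbb R^n$, it provides a finite partition of $\mathbb R^n$ into locally closed cells with these properties:

- Each given set is a union of cells.
- Dropping the last coordinate yields a partition of the same kind of $\mathbb R^{n-1}$.
- Each cell is the graph of a function over its projection, or the open band between two functions, possibly $\pm\infty$. The finite functions extend to $C^1$ functions on open sets.

Apply this with the coordinates of $e$ placed last. Write each cell of the space of pairs $(u,\Pi)$ as a countable union of compact sets. These form the cover.

Given a flat $(b,e)$ and a nearby $b'$ in the cell of $b$, build $e'$ one coordinate at a time, following the cell of $(b,e)$. For a graph, evaluate its function. For a band, keep the coordinate of $e$, which stays in the band by continuity. Then $(b',e')$ lies in the cell of $(b,e)$, so $e'$ is flat. The functions used are locally Lipschitz, so $|e'-e|\le C|b'-b|$. ∎

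### A.4 Proof of Lemma 3

Assume $n=\dim Y\ge1$, since otherwise there is nothing to prove. Fix a small closed ball $\bar Y$ about $0$ in $Y$ on which the hypotheses hold, with $e+\bar Y$ in the domain of $G$. Note that $\nabla G(0)=0$.

**PART 1. Rationality.** Let $K_h=\{y\in\bar Y:G(y)\le h\}$, with $h\downarrow0$. Choose $y^1,\dots,y^n\in K_h$ to maximize the absolute determinant of $A_0=[y^1,\dots,y^n]$. By Cramer's rule,
$$A_0^{-1}K_h\subset[-1,1]^n.$$
Since $\nabla G(0)=0$, the set $K_h$ contains a ball about $0$ whose radius divided by $h$ tends to infinity. Hence $|A_0^{-1}|=o(1/h)$.

For $y\in K_h$, the function $G$ is affine and nonnegative on $y+[-1,1](e+b_y)$. So $G(y+e+b_y)\le2h$. Since $G(-e)=0$, convexity and (4) give $(y+b_y)/2\in K_h$ for small $h$.

Put $A_1=[b_{y^1},\dots,b_{y^n}]$. The entries of $A_0^{-1}A_1$ are then bounded by 3. Therefore $|(A_0+tA_1)^{-1}|=o(1/h)$ uniformly for $|t|\le1/(6n)$.

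Let $r_h(t)$ have entries $\Delta_{y^i}-t\langle\Pi_Lg(t),z_{y^i}\rangle$. By (5), uniformly on this interval,
$$\Pi_Yg(t)=(A_0+tA_1)^{-\top}r_h(t)+o(1).$$
So each coordinate $f$ of $\Pi_Yg$ is a uniform limit of ratios $p_h/q_h$ of polynomials of bounded degree. Normalize the joint coefficient vector of $(p_h,q_h)$ and pass to a convergent subsequence. The limit satisfies $q_0f=p_0$ with $(p_0,q_0)\ne0$. Thus $q_0\ne0$ and $f$ is rational. By analyticity, $g$ is rational on all of $[-1,1]$.

**PART 2. Consequence of a non-real pole.** Write $g=\xi/\pi$, where $\xi$ is a vector polynomial and $\pi$ is a scalar polynomial, with no common zero. Suppose $\pi(t_0)=0$ for some $t_0\notin\mathbb R$.

Define the real-linear map $\zeta:X\to\mathbb C$ by $\zeta(v)=\xi(t_0)^\top v$. It is nonzero. It vanishes on $L$, because $\Pi_Lg$ has no pole at $t_0$.

Multiply the expression inside (5) by $\pi(t)$. The result is a polynomial of bounded degree that is $O(G(y))$ on $[-1,1]$. It is therefore also $O(G(y))$ at $t_0$. With $\omega=-1/t_0\notin\mathbb R$, this reads
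$$\zeta(b_y)=\omega\,\zeta(y)+O(G(y)). \tag{7}$$

**PART 3. Integration around a circle.** For $w\in\mathbb C$ and $t\in\{0,1\}$, define the convex functions
$$f_t(w)=\max_{y\in\bar Y}\{\operatorname{Re}(\bar w\zeta(y))-G(te+y)\}.$$
Let $y=y(w)$ be a maximizer for $t=0$, and put $a=\operatorname{Re}(\bar w\zeta(y))$. Comparison with $0$ gives $0\le G(y)\le a$. By (4), $|y|+|b_y|=O(|w|)$. So for small $w$ the maximizer is interior, and
$$\langle\nabla G(y),v\rangle=\operatorname{Re}(\bar w\zeta(v))\quad\text{for all }v\in Y. \tag{8}$$

Since $\nabla G(e+y+b_y)=\nabla G(y)$, the point $y+b_y$ solves the concave maximization for $t=1$. Thus $\zeta(y)$ is a subgradient of $f_0$ at $w$, and $\zeta(y)+\zeta(b_y)$ is a subgradient of $f_1$ at $w$.

Let $w=\epsilon\exp(\mathrm i\varphi)$ with $\epsilon$ small. Each $f_t(w)$ is Lipschitz and periodic in $\varphi$. Wherever its derivative exists, it equals $\operatorname{Im}(\bar w\sigma)$ for any subgradient $\sigma$ at $w$. By (7) and $G(y)\le a$, for almost every $\varphi$,
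$$\frac{d}{d\varphi}\big\{f_1(w)-(1+\operatorname{Re}\omega)f_0(w)\big\}=a\,\{\operatorname{Im}\omega+O(\epsilon)\}.$$

The left side integrates to zero over a period. For small $\epsilon$ the right side does not change sign. Hence $a=0$ for almost every $\varphi$, and then $y=0$ by (4).

Now (8) and $\nabla G(0)=0$ show that $\operatorname{Re}(\bar w\zeta)$ vanishes on $Y$ for almost every $w$ on the circle. So $\zeta$ vanishes on $Y$ as well as on $L$. This contradicts $\zeta\ne0$. ∎
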